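# Causal Bandits for Linear Models with Cancelling Fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust causal bandits for linear structural equation models (SEMs) charge a fluctuating system for the total size of its deviations from a nominal model. Periodic or zero-mean fluctuations exhaust any sub-linear budget of this kind, although they cancel over time. This paper determines what such fluctuations cost.

Consider a layered graph with $N$ nodes, maximum degree $d$ and depth $L$, whose noise law is unknown but has a bounded condition number. A parameter-free algorithm is shown to have regret $N^{O(2^L)}\sqrt T+O(L^2d^{L/2}C_{\rm net}\log T)$, where $C_{\rm net}$ bounds only the *signed* partial sums of the deviations. With Gaussian noise, the guarantee extends to every acyclic graph.

The doubly exponential constant is unavoidable. Under i.i.d. zero-mean fluctuations of any fixed amplitude, every algorithm has regret $\Omega_L(d^{2^{L-1}-1/2}\sqrt T)$ for large $T$, compared with the known bound $\tilde O(d^{L-1/2}\sqrt T)$ for fixed models. Both bounds come from an exact identification threshold: the average edge weights are determined by the moments of the data up to order $2^L$, and not by those up to order $2^L-1$.

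## 1 Motivation and Overview

In a causal bandit (CB), a learner repeatedly intervenes on a causal graph, observes its nodes, and seeks the intervention that maximizes the mean of a reward node. For linear SEMs with soft interventions, the $2^N$ interventions share two weight matrices, which can be learned by regressing each node on its parents [3].

Yan, Mukherjee, Varıcı and Tajer [1] let these matrices fluctuate around nominal values. Their regret bound, as improved in [2], is $\tilde O(d^{L-1/2}(\sqrt T+C))$, where $C$ is a known bound on the sum of the norms of each node's deviations.

**Motivation.** Many fluctuations have no lasting direction. Examples are a daily cycle, or a batch effect that is redrawn for every experiment. They have $C=\Theta(T)$, so the bound above is vacuous. In a linear bandit, zero-mean fluctuations of the parameter are simply additional noise. We ask:

> Does a causal bandit have to pay for deviations that cancel over time?

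The difficulty is that different nodes can deviate together. A node's weights are then correlated with its parents' values, so the regression is confounded even though every weight is correct on average.

**Objectives.** (1) We seek a guarantee in terms of the net deviation. (2) We seek the price of that guarantee in the graph parameters. (3) We ask which statistics of the data determine the nominal model.

**Contribution & key observations.** Cancelling fluctuations preserve the $\sqrt T$ rate, but make its constant doubly exponential in the depth.

- Theorem 3 replaces $C$ by the net deviation, which can be $O(1)$ when $C=\Theta(T)$. The budget need not be known. Its coefficient matches the lower bound of [1] within a factor $O(L^2\log T)$.
- Theorem 6 and Corollary 7 show that the minimax regret under i.i.d. fluctuations is $d^{\Theta(2^L)}\sqrt T$ on wide hierarchical graphs.
- Theorem 8 shows that moments of order exactly $2^L$ are necessary and sufficient. In particular, ordinary least squares can be inconsistent from depth two onward.
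- Proposition 9 shows that some assumption on the noise is necessary. The assumptions of [1] alone permit linear regret.

**Related literature.** The closest studies are [1, 2]. Other extensions of linear CBs address unknown graphs [4] and abrupt changes [5].

The underlying estimation problem is a triangular system with dependent random coefficients. Hoderlein, Holzmann and Meister [6] show that mean coefficients are not identified when the intercepts may also depend on the slopes. Masten and Torgovitsky [7] identify them using instruments and one-dimensional first-stage heterogeneity. Huang et al. [8] use higher moments to identify SEMs whose coefficients follow mutually *independent* autoregressions. Here the weights may be arbitrarily dependent, but they are independent of the current noise. We are not aware of an earlier moment threshold or regret bound for this setting.

Several tools are borrowed. Our weights are Christoffel–Darboux kernels [9]. Interventions are selected by inverse gap weighting [10, 11], with estimates rebuilt in each epoch as in [12]. The lower bound combines Bhattacharyya's higher-order scores [13], Itô's complex Hermite polynomials [14], and moment matching in the spirit of [15].

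**Notations.** $[D]_i$ is the $i$-th column of $D$, and $\|\cdot\|$ is the Euclidean norm. A subscript in $O_L,\Omega_L,\Theta_L$ indicates constants that depend on $L$.

## 2 Causal Bandit Model

**Causal graphical model.** A known directed acyclic graph has nodes $[N]$, maximum in-degree $d$, and longest path length $L\ge1$. Fix a map $\ell:[N]\to\{0,\dots,L\}$ that increases along edges, and write $x_{(\ell)}$ for the coordinates in layer $\ell$. The graph is *layered* if every edge joins consecutive layers. The *hierarchical graph* of [1] has $d$ nodes in each of layers $0,\dots,L-1$, node $N$ alone in layer $L$, and all edges between consecutive layers.

A matrix $D$ is *admissible* if it is supported on the edges and its columns have norm at most one. It generates
$$X=D^\top X+\epsilon ,$$
and $\mathbb E_D$ denotes the corresponding expectation. The coordinates of $\epsilon$ are independent, with known means $|\nu_i|\le1$ and otherwise unknown laws.

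**Intervention model.** A model is a pair $(D,D^*)$ of admissible matrices. Under an intervention $a\subseteq[N]$, the matrix $D_a$ takes column $i$ from $D^*$ if $i\in a$, and from $D$ otherwise. We call the $2N$ columns of a model its *slots*, and write $e\in a$ when $a$ uses slot $e$.

**Causal bandit model.** The nominal model $(B,B^*)$ is unknown. Let $\mu_a=\mathbb E_{B_a}[X_N]$ and $G(a)=\max_{a'}\mu_{a'}-\mu_a$. The regret is
$$R(T)=\sum_{t=1}^T G(a(t)).$$
This is the quantity bounded in the proof of the upper bound in [1]. It treats fluctuations as disturbances of the experiment, and scores each decision in the nominal system. Under persistent fluctuations, it can differ by $\Theta(T)$ from a regret based on realized rewards.

## 3 Temporal Model Fluctuations

In round $t$, the environment selects a model $(D(t),D^*(t))$ using the past and its own randomness. The learner simultaneously selects $a(t)$. It then observes $X(t)$, generated by $D_{a(t)}(t)$ with fresh noise. Let $\Delta_a(t)=D_a(t)-B_a$.

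**Measure: net deviation.** The aggregate deviation of [1] is $C=\max_i\sum_t\max_a\|[\Delta_a(t)]_i\|$. We move the norm outside the sum:
$$C_{\rm net}(t)=\mathbb E\max_{i,\;a,\;t'\le t}\Big\|\sum_{s\le t'}[\Delta_a(s)]_i\Big\| .$$
Always $C_{\rm net}(T)\le\mathbb E[C]$. Deviations that sum to zero over each period of length $p$ have $C_{\rm net}\le2p$. For *i.i.d. fluctuations*, meaning i.i.d. models with mean $(B,B^*)$, Doob's inequality gives $C_{\rm net}(t)\le\sqrt{8Nt}$.

**Noise regularity.** Put $\bar L=L$ for layered graphs and $\bar L=L+1$ otherwise. The noise is *$\lambda$-regular*, for $\lambda\ge1$, if every node $i$ satisfies two conditions:

1. The $L^q$ norm of $\epsilon_i$ is at most $\lambda$ for $q=2^{\bar L+1}$.
2. For $k\le2^{\bar L-1}$, the orthonormal polynomial of degree $k$ for $\epsilon_i$ exists, and its absolute coefficients sum to at most $\lambda^k$.

Every law with infinite support and finite moments is regular for some $\lambda$. The standard Legendre and Hermite formulas give $\lambda=7$ for the uniform law on $[0,2]$, and $\lambda=5\cdot2^{\bar L/2}$ for $\mathcal N(\nu_i,1)$.

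## 4 Net-LCB Algorithm

**Algorithm overview.** A fluctuating weight has no effect when its input is zero. If all layers before a node's parents were clamped to zero, the parents would be pure noise and the regression would be unconfounded. The learner cannot clamp nodes, but it can reproduce the effect of clamping through signed sample weights. The weight for one layer must also neutralize the weights used in later layers, so its degree doubles with each step toward the roots.

**Weight designs.** For $0\le\ell<L$, let $r_\ell=2^{\bar L-1-\ell}$. Let $\mathcal P_\ell$ be the polynomials in $x_{(\ell)}$ of degree at most $r_\ell$. Define $p_\ell\in\mathcal P_\ell$, and $q_j\in\mathcal P_\ell$ for each $j$ in layer $\ell$, by
$$\mathbb E[p_\ell(\epsilon)h(\epsilon)]=h(0),\qquad \mathbb E[q_j(\epsilon)h(\epsilon)]=\partial_jh(0)\qquad\forall h\in\mathcal P_\ell. \tag{1}$$
For each edge $(j,i)$, set
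$$g_{ji}=(x_i-\nu_i)\,q_j\prod_{\ell<\ell(i),\ \ell\ne\ell(j)}p_\ell . \tag{2}$$
This polynomial has degree at most $2^{\bar L}$.

**Robust estimation.** Epoch $k\ge0$ consists of rounds $2^k,\dots,2^{k+1}-1$. Interventions in an epoch are drawn from a fixed distribution, under which slot $e$ is used with probability $P_e$. At the end of the epoch, form
$$\hat M(h)=2^{-k}\sum_t h(X(t)),\qquad \hat M_e(h)=2^{-k}\sum_t\frac{\mathbb 1\{e\in a(t)\}}{P_e}\,h(X(t)).$$
For $\ell=0,\dots,L-1$ in turn, find $\hat p_\ell,\hat q_j\in\mathcal P_\ell$ by solving the linear systems
$$\hat M(\hat p_0\cdots\hat p_{\ell-1}\,\hat p_\ell\, h)=h(0),\qquad \hat M(\hat p_0\cdots\hat p_{\ell-1}\,\hat q_j\,h)=\partial_jh(0)\qquad\forall h\in\mathcal P_\ell. \tag{3}$$
Define $\hat g_{ji}$ as in (2). For a slot $e$ of node $i$, the estimate $\hat B_e$ is the projection of $(\hat M_e(\hat g_{ji}))_{j\in{\rm pa}(i)}$ onto the unit ball. All estimates are set to zero initially, and also whenever a system in (3) is singular.

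**Intervention selection.** In epoch $k$, let $\hat\mu_k(a)$ and $\hat G_k(a)$ be the rewards and gaps of the latest estimated model. Let $\gamma_k=2^{-k/2}$, and let $a_e$ minimize $\hat G_k$ among the interventions that use $e$. Each round has two steps:

1. Draw a slot $e$ uniformly.
2. Play $a_e$ with probability $\gamma_k/(\gamma_k+\hat G_k(a_e))$. Otherwise, play a maximizer of $\hat\mu_k$.

The only inputs are the graph and $\nu$. As in [1], we do not address the cost of optimizing over interventions.

## 5 Regret Analysis

### 5.1 Regret Upper Bound

Throughout this subsection, the noise is $\lambda$-regular, and either the graph is layered or the noise is Gaussian. Let $\mathbb E_D^{(\ell)}$ denote expectation in the SEM whose layers below $\ell$ are clamped to zero.

**Lemma 1 (Clamping).** *For every admissible $D$, every $\ell<L$, and every polynomial $h$ of degree at most $2r_\ell$,*
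$$\mathbb E_D[p_0\cdots p_{\ell-1}h]=\mathbb E_D^{(\ell)}[h]. \tag{4}$$
*Moreover, $\mathbb E_D[g_{ji}]=D_{ji}$ for every edge $(j,i)$.*

*Proof.* Under $\mathbb E_D^{(\ell)}$, we have $X_{(\ell)}=\epsilon_{(\ell)}$. Each later variable is a linear function of $X_{(\ell)}$ plus independent noise. Let $F_h(x)$ be the mean of $h$ when $X_{(\ell)}$ is set to $x$. If $\deg h\le r_\ell$, then $F_h\in\mathcal P_\ell$, and (1) gives
$$\mathbb E_D^{(\ell)}[p_\ell h]=F_h(0)=\mathbb E_D^{(\ell+1)}[h],\qquad \mathbb E_D^{(\ell)}[q_jh]=\partial_jF_h(0). \tag{5}$$
Since $2r_{\ell+1}=r_\ell$, equation (4) follows by induction.

Now let $w=\prod_{\ell(j)<\ell<\ell(i)}p_\ell$ and $h=(x_i-\nu_i)w$. Then $\deg h\le r_{\ell(j)}$. Applying (4) and (5) in layer $\ell(j)$ gives $\mathbb E_D[g_{ji}]=\partial_jF_h(0)$.

If $\ell(i)=\ell(j)+1$, then $F_h(x)=\sum_k D_{ki}x_k$, and the claim follows.

Otherwise the noise is Gaussian and $\bar L=L+1$. Let $Y$ collect the layers strictly between $j$ and $i$. Given $x$, it is Gaussian with a fixed nonsingular covariance and a mean affine in $x$. Differentiating its density gives
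$$\partial_jF_h(0)=\mathbb E_D^{(\ell(j)+1)}\Big[w(Y)\Big(D_{ji}+S(Y)\sum_kD_{ki}Y_k\Big)\Big],$$
where $S$ is affine. Apply (5) to the intermediate layers in order. This is valid because, at layer $\ell$, the remaining factors have degree at most $2+r_\ell-r_{\ell(i)-1}\le r_\ell$. The result is the inner parenthesis evaluated at $Y=0$, which is $D_{ji}$. ∎

Thus a single sample gives an unbiased estimate of the weights in force in that round. The next lemma shows that the noise law need not be known. It uses a polynomial norm $\|\cdot\|_s$, its dual $\|\cdot\|_*$, and a constant $\Gamma\le(2\lambda N)^{6\cdot2^{\bar L}}$, all defined in Appendix A. Its proof is in Appendix B.

**Lemma 2 (Estimator stability).** *Let $M$ be a mixture of the functionals $\mathbb E_D$, restricted to degree at most $2^{\bar L}$. Let $\hat M$ be a linear functional with $\xi=\|\hat M-M\|_*\le\Gamma^{-3}$. Then the systems (3) are nonsingular, and*
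$$\|\hat g_{ji}\|_s\le\Gamma^3,\qquad\|\hat g_{ji}-g_{ji}\|_s\le\Gamma^6\xi .$$

**Theorem 3 (Regret upper bound).** *For every $T$, Net-LCB satisfies*
$$\mathbb E[R(T)]\le(2\lambda N)^{114\cdot2^{\bar L}}\sqrt T+22L^2d^{L/2}\sum_{k=1}^{\lfloor\log_2T\rfloor}C_{\rm net}(2^k).$$

*Proof sketch.* By Lemmas 1 and 2, each epoch estimates the average of the actual models in that epoch. This average is within $2C_{\rm net}(2^{k+1})/2^k$ of the nominal model in expectation. The selection rule makes the errors from earlier epochs decay geometrically. The full proof is in Appendix C.

The sum is at most $C_{\rm net}(T)\log_2T$. For i.i.d. fluctuations, it is at most $10\sqrt{NT}$.

### 5.2 Regret Lower Bound

The $\Omega(d^{L/2}C)$ construction of [1, Section 5.2] has net deviation at most $C$. Hence the second term of Theorem 3 is tight within a factor $O(L^2\log T)$. We now address the first term.

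The *Gaussian hierarchical model* is the hierarchical graph with $d\ge3$ and $L\ge2$, noise $\mathcal N(0,1)$ at node $N$, and noise $\mathcal N(1,1)$ elsewhere. We use the following notation.

- $W_\ell$ is the block of $D^\top$ mapping layer $\ell-1$ to layer $\ell$, and $c=W_L^\top$ is the reward column.
- $z_\ell=x_{(\ell)}-\nu_{(\ell)}$. These vectors are independent standard Gaussians under the law $\mathbb P_0$ generated by $D=0$.
- $\Lambda_D$ is the likelihood ratio of $D$ against $\mathbb P_0$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P_0)$.
- $u=\mathbf 1/\sqrt d$, $v$ and $v'$ are orthonormal vectors in $\mathbb R^d$.
- $\mathcal H_k$ is the span of the Hermite polynomials ${\rm He}_k(\langle w,z\rangle)$ over unit vectors $w$. It is orthogonal to all polynomials of lower degree.

The next lemma is the reason the degree must double.

**Lemma 4 (Doubling).** *Let $\zeta=(\langle u,z\rangle+\mathrm i\langle v,z\rangle)/\sqrt2$. For $0\le k\le2r$, the polynomial ${\rm Re}\,\zeta^r$ is a finite sum of products $h\varphi$ with $h\in\mathcal H_k$ and $\deg\varphi\le r$.*

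*Proof.* Define the complex Hermite polynomials by
$$e^{s\zeta+t\bar\zeta-st}=\sum_{m,n}\frac{s^mt^n}{m!\,n!}H_{m,n}.$$
The real and imaginary parts of $H_{m,n}$ lie in $\mathcal H_{m+n}$, and $H_{m,0}=\zeta^m$. For $k\le r$, write $\zeta^r=H_{k,0}\,\zeta^{r-k}$.

For $k>r$, differentiate the generating function in $s$ and in $t$. This gives two expressions for $H_{m+1,n+1}$:
$$\zeta H_{m,n+1}-(n+1)H_{m,n}=\bar\zeta H_{m+1,n}-(m+1)H_{m,n}.$$
Therefore
$$(n-m)H_{m,n}=\zeta H_{m,n+1}-\bar\zeta H_{m+1,n}.$$
When $m\ne n$, this identity raises the Hermite order by one at the cost of one linear factor. Start from $(m,n)=(r,0)$. After fewer than $r$ steps, every term has $m\ge r>n$. So the identity can be applied $k-r\le r$ times. Taking real parts completes the proof. ∎

With $r_\ell=2^{L-1-\ell}$, define
$$f=x_N\,\langle v,z_{L-1}\rangle\prod_{\ell=0}^{L-2}f_\ell,\qquad f_\ell={\rm Re}\big(\langle u,z_\ell\rangle+\mathrm i\langle v,z_\ell\rangle\big)^{r_\ell},\qquad \kappa=d^{2^{L-1}-1}.$$
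The Hermite orders of the factors sum to $2^L$, so $f$ is orthogonal to every polynomial of lower degree. Also, $\prod_\ell f_\ell=\kappa$ at $x=0$. Since $\|f_\ell\|_2^2=2^{r_\ell-1}r_\ell!\le r_\ell^{r_\ell}$,
$$\kappa/\|f\|_2\ge(d/2^{L-1})^{2^{L-1}-1}. \tag{6}$$

Applying Lemma 4 layer by layer gives the following lemma, proved in Appendix D.

**Lemma 5.** *There is a constant-coefficient differential operator $\mathcal D$ in the entries of $D$ such that:*

1. *$\mathcal D\Lambda_D|_{D=0}=f$;*
2. *every term of $\mathcal D$ has order exactly one in $c$;*
3. *the part of $\mathcal D$ of total order one is $\kappa\langle v,\nabla_c\rangle$.*

**Theorem 6 (Regret lower bound).** *Consider the Gaussian hierarchical model, and fix $\rho\in(0,1]$. For all $T\ge T_0(d,L,\rho)$ and every algorithm, there are i.i.d. fluctuations, with all columns of norm at most $\rho$, under which*
$$\mathbb E[R(T)]\ge\frac{\rho\sqrt d}{50}\Big(\frac d{2^{L-1}}\Big)^{2^{L-1}-1}\sqrt T .$$
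*This holds even if the algorithm knows the noise law.*

*Proof.* **A signed measure.** Replace each derivative in $\mathcal D$ by a central difference quotient with a small step. This gives a finitely supported signed measure $\sigma$ on matrices whose columns have norm at most $\rho$.

By Lemma 5, $\sigma$ is odd under $c\mapsto-c$, so it has total mass zero. Differences of order at least two annihilate linear functions. Hence $\int D\,d\sigma$ has reward column $\kappa v$, and its other columns are zero.

Near $D=0$, each derivative of $\Lambda_D$ is bounded by a polynomial times $e^{\|z\|^2/8}$, which lies in $L^2(\mathbb P_0)$. By dominated convergence, $\tilde f=\int\Lambda_D\,d\sigma$ tends to $f$ in $L^2(\mathbb P_0)$ as the step tends to zero. Fix a step, independent of $T$, for which $\|\tilde f\|_2\le2\|f\|_2$.

**Two instances.** Let $D^\circ$ have $W_{L-1}=\rho vu^\top$ and all other blocks zero. Put $\beta=1/(12\|f\|_2\sqrt T)$, and let $\|\sigma\|$ be the total mass of $|\sigma|$. For $T$ large enough that $\beta\|\sigma\|\le1/4$, define the probability laws
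$$Q_\pm=\tfrac12\delta_{D^\circ}+\big(\tfrac12-\beta\|\sigma\|\big)\delta_0+\beta\big(|\sigma|\pm\sigma\big).$$
Draw $D(t)$ i.i.d. from $Q_\pm$. Obtain $D^*(t)$ from $D(t)$ by negating the reward column.

The nominal reward column is $\pm\beta\kappa v$. The other nominal columns agree in the two instances, and tend to those of $D^\circ/2$ as $T\to\infty$. So the nominal mean of layer $L-1$ tends to $\mathbf 1+\frac{\rho\sqrt d}2v$. The instances therefore disagree about whether to intervene on node $N$, and each wrong decision costs
$$G=(1+o(1))\,\beta\kappa\rho\sqrt d .$$

**Indistinguishability.** Negate the observed $X_N$ whenever $N\in a(t)$. Whatever the policy, the observations are then i.i.d., with densities $m_\pm=m\pm\beta\tilde f$ against $\mathbb P_0$, where $m\ge1/4$. Hence
$$\|\sqrt{m_+}-\sqrt{m_-}\|_2^2\le\mathbb E_0\frac{(m_+-m_-)^2}{m_++m_-}\le32\beta^2\|f\|_2^2 .$$
Squared Hellinger distance is subadditive over products. So the two histories have total variation distance at most $\sqrt{32}/12<1/2$.

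In each round, the probabilities of a wrong decision in the two instances sum to at least $1/2$. One instance thus has regret at least $GT/4$, and (6) gives the claim. ∎

**Remark.** The bound persists when $C_{\rm net}(T)=O(T^{1/4})$. Use $D^\circ$ in even rounds, and sample from $2Q_\pm-\delta_{D^\circ}$ in odd rounds. The Hellinger bound doubles, but applies to only half the rounds. An odd round has a nonzero matrix with probability $O(T^{-1/2})$, so Doob's inequality gives the stated net deviation.

For $d\ge4^L$, we have $d/2^{L-1}\ge2\sqrt d$ and $2\lambda N\le d^3$. Theorems 3 and 6 then combine as follows.

**Corollary 7.** *In the Gaussian hierarchical model with $d\ge4^L$ and $T$ large, the minimax regret $R^*(T)$ under i.i.d. fluctuations satisfies*
$$\tfrac1{25}\,d^{2^{L-2}}\sqrt T\le R^*(T)\le d^{O(2^L)}\sqrt T .$$

### 5.3 Comparison with the Time-invariant Setting

In a fixed model with nondegenerate noise, second moments determine the weights at every depth. With fluctuations, the required order doubles with each layer.

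**Theorem 8 (Moment threshold).** *Let $D$ be a random admissible matrix, independent of the noise.*

1. *On a layered graph with unknown regular noise, the moments of $X$ up to order $2^L$ determine $\mathbb E[D]$.*
2. *In the Gaussian hierarchical model, the moments up to order $2^L-1$ do not determine $\mathbb E[D]$. This holds even among finitely supported laws in any neighborhood of zero.*
3. *In that model, the least value of $\mathbb E_0[g^2]$, over polynomials $g$ with $\mathbb E_D[g]=\langle v,c\rangle$ for all admissible $D$, is $\Theta_L(d^{2^L-2})$.*

*Proof.* For part 1, let $M$ be the moment functional of $X$. Lemma 2 with $\hat M=M$ recovers $g_{ji}$ from $M$. Lemma 1 then gives $M(g_{ji})=\mathbb E[D_{ji}]$.

For the other parts, suppose a polynomial $g$ satisfies $\mathbb E_0[g\Lambda_D]=\langle v,c\rangle$ near zero. Applying $\mathcal D$ gives
$$\mathbb E_0[gf]=\kappa . \tag{7}$$
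Therefore $\deg g\ge2^L$. So, on any neighborhood of zero, $\langle v,c\rangle$ lies outside the span of the finitely many functions $D\mapsto\mathbb E_D[X^\alpha]$ with $|\alpha|<2^L$.

By linear algebra, some finitely supported signed measure annihilates these functions but not $\langle v,c\rangle$. The functions include the constant, so the positive and negative parts of this measure have equal mass. Normalizing them proves part 2.

For part 3, equations (6) and (7) and the Cauchy–Schwarz inequality give the lower bound. For the upper bound, take $g=\sum_jv_jg_{jN}$. Then $\mathbb E_0[g^2]=\prod_{\ell\le L-2}\mathbb E_0[p_\ell^2]$. Each factor is a sum of $\binom{d+r_\ell}{r_\ell}$ squared values of product orthonormal polynomials at zero, so it is $O_L(d^{r_\ell})$. ∎

The time-invariant analysis needs only nonsingular second-moment matrices for each node's parents. That condition is not enough here.

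**Proposition 9.** *On the hierarchical graph with $d=L=2$, there are a known bounded noise law and two instances with i.i.d. fluctuations on which every algorithm has average regret $T/12$. The parents' second-moment matrices are nonsingular in every round.*

*Proof.* The layers are $\{1,2\}$, $\{3,4\}$ and $\{5\}$. Let $\epsilon_1$ be uniform on $\{0,2\}$, let $\epsilon_2,\epsilon_4$ be uniform on $\{\pm1\}$, and let $\epsilon_3=\epsilon_5=0$. The instances are indexed by $\omega=\pm1$.

In every round, $X_3=X_2$. With probability $1/2$, set $X_4=X_1+\epsilon_4$ and $X_5=0$. Otherwise, draw a uniform sign $s$ and set
$$X_4=-sX_2+\epsilon_4,\qquad X_5=\tfrac\omega3(2sX_3+X_4)=\tfrac\omega3(sX_2+\epsilon_4).$$
Intervening on node 5 negates its column, and other interventions change nothing. The second-moment matrices of $(X_1,X_2)$ and $(X_3,X_4)$ are nonsingular, because $\epsilon_2$ and $\epsilon_4$ are independent signs.

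Given the roots, the map $(sX_2,\epsilon_4)\mapsto(-\epsilon_4,-sX_2)$ preserves probabilities, fixes $X_4$, and negates $X_5$. So the law of the observations does not depend on $\omega$. The nominal reward is $\omega/12$ if $5\notin a$, and $-\omega/12$ otherwise. Averaging over $\omega$ proves the claim. ∎

## 6 Concluding Remarks

With regular noise, a linear causal bandit pays linearly only for its net deviation. Fluctuations that cancel preserve the $\sqrt T$ rate. Their cost is that the exponent of the degree becomes exponential in the depth.

Theorem 3 is therefore suited to persistent fluctuations. When the aggregate deviation is small, the bounds of [1, 2] have a smaller leading constant. We have not determined the constant in the exponent $\Theta(2^L)$ or quantified the threshold $T_0$. The case of non-Gaussian noise on graphs that are not layered also remains open.

## Appendix A: Additional Notations

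Put $\theta=2\lambda N\ge4$ and $s_i=\theta^{\ell(i)+1}$. For a polynomial $h=\sum h_\alpha x^\alpha$ and a linear functional $\Phi$, define
$$\|h\|_s=\sum_\alpha|h_\alpha|s^\alpha,\qquad\|\Phi\|_*=\max_\alpha|\Phi(x^\alpha)|/s^\alpha ,$$
where the maximum is over the monomials in the domain of $\Phi$. The norm $\|\cdot\|_s$ is submultiplicative.

Under any $\mathbb E_D^{(\ell)}$, the $L^q$ norm of $X_i$ for $q=2^{\bar L+1}$ is at most $\lambda+N\theta^{\ell(i)}\le s_i$, by induction over layers. Hölder's inequality gives
$$\mathbb E_D^{(\ell)}[(X^\alpha/s^\alpha)^2]\le1\qquad\text{for }|\alpha|\le2^{\bar L}. \tag{8}$$

Let $\{\pi_\alpha\}$ be the product orthonormal basis of $\mathcal P_\ell$. For a functional $\psi$ on $\mathcal P_\ell$, define $\mathcal R_\ell\psi=\sum_\alpha\psi(\pi_\alpha)\pi_\alpha$. By regularity,
$$\sum_\alpha\|\pi_\alpha\|_s^2\le(N+1)^{r_\ell}(\lambda\theta^{\ell+1})^{2r_\ell}\le\Gamma_\ell:=\theta^{(2\ell+4)r_\ell}.$$
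Hence $\|\mathcal R_\ell\psi\|_s\le\Gamma_\ell\|\psi\|_*$. The polynomials $p_\ell$ and $q_j$ are the images under $\mathcal R_\ell$ of $h\mapsto h(0)$ and $h\mapsto\partial_jh(0)$. Both functionals have dual norm at most one.

Finally, let $\Gamma=\prod_{\ell<L}\Gamma_\ell$ and $A=L^2d^{L/2}$. Then $\theta^{2^{\bar L+1}}\le\Gamma\le\theta^{6\cdot2^{\bar L}}$. In particular, $\Gamma$ is at least each of $16N^4$, $L2^L$, $\|x_i-\nu_i\|_s$, $A$, and the number of monomials of degree at most $2^{\bar L}$.

## Appendix B: Proof of Lemma 2

On polynomials of degree at most $2r_\ell$, define
$$M_\ell(h)=M(p_0\cdots p_{\ell-1}h),\qquad \hat M_\ell(h)=\hat M(\hat p_0\cdots\hat p_{\ell-1}h),\qquad \delta_\ell=\|\hat M_\ell-M_\ell\|_* .$$
By (4), $M_\ell$ is a mixture of the functionals $\mathbb E_D^{(\ell)}$. Hence $\|M_\ell\|_*\le1$ by (8). On polynomials in $x_{(\ell)}$, it equals expectation under the noise law.

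We show by induction that $\delta_\ell\le(\Gamma_0\cdots\Gamma_{\ell-1})^3\xi$. This holds for $\ell=0$. If it holds for $\ell$, then $\Gamma_\ell\delta_\ell\le1/2$.

Each system in (3) has the form $\hat M_\ell(yh)=\psi(h)$, with unknown $y\in\mathcal P_\ell$ and $\|\psi\|_*\le1$. Applying $\mathcal R_\ell$ turns it into
$$y+\mathcal R_\ell\big[(\hat M_\ell-M_\ell)(y\,\cdot)\big]=\mathcal R_\ell\psi .$$
The second term is a linear map of $y$ with norm at most $\Gamma_\ell\delta_\ell\le1/2$. So there is a unique solution, and it satisfies
$$\|y\|_s\le2\Gamma_\ell,\qquad\|y-\mathcal R_\ell\psi\|_s\le2\Gamma_\ell^2\delta_\ell\le\Gamma^3\xi .$$
Next,
$$(\hat M_{\ell+1}-M_{\ell+1})(h)=(\hat M_\ell-M_\ell)(\hat p_\ell h)+M_\ell((\hat p_\ell-p_\ell)h).$$
This gives $\delta_{\ell+1}\le(2\Gamma_\ell+2\Gamma_\ell^2)\delta_\ell\le\Gamma_\ell^3\delta_\ell$, which completes the induction.

Apart from $x_i-\nu_i$, the product (2) has at most one factor per layer. Hence $\|\hat g_{ji}\|_s\le2^L\Gamma^2\le\Gamma^3$. Replacing the factors one at a time gives $\|\hat g_{ji}-g_{ji}\|_s\le L2^L\Gamma^5\xi\le\Gamma^6\xi$. ∎

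## Appendix C: Proof of Theorem 3

**Propagation of errors.** Under an admissible matrix, every mean in layer $\ell$ has absolute value at most $(\ell+1)d^{\ell/2}$, by induction. Suppose two admissible matrices differ by at most $\delta$ in each column. Let $E_\ell$ be the largest difference between their means in layers up to $\ell$. Then $E_0=0$ and $E_\ell\le\ell d^{\ell/2}\delta+\sqrt d\,E_{\ell-1}$. So their rewards differ by at most $A\delta$.

**One epoch.** Fix a completed epoch $k$, and write $\gamma=\gamma_k$. Define $M$ and $M_e$ by replacing each summand of $\hat M$ and $\hat M_e$ with its conditional expectation, given the past and the current model. Both are mixtures of functionals $\mathbb E_D$. By Lemma 1, $(M_e(g_{ji}))_j$ equals $\bar D_e$, the average of the actual column $e$ over the epoch.

Let $\xi=\|\hat M-M\|_*$, $\xi_e=\|\hat M_e-M_e\|_*$, and $Z^2=\sum_eP_e\xi_e^2$. The errors are averages of martingale differences. Using (8) and summing over monomials,
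$$\mathbb E[\xi^2]\le\Gamma\gamma^2,\qquad\mathbb E[Z^2]\le2N\Gamma\gamma^2 .$$

If $\xi\le\Gamma^{-3}$, Lemma 2 gives $\|\hat B_e-\bar D_e\|\le\sqrt N(\Gamma^3\xi_e+\Gamma^6\xi)$. Otherwise this error is at most $2\le2\Gamma^3\xi$. In both cases it is at most $\Gamma^7(\xi_e+\xi)$.

Let $b_k=\max_e\|\bar D_e-B_e\|$. The sum of deviations over an epoch is a difference of two partial sums, so $\mathbb E[b_k]\le2^{1-k}C_{\rm net}(2^{k+1})$. We obtain
$$|\hat\mu_{k+1}(a)-\mu_a|\le\Gamma^8\big(\max_{e\in a}\xi_e+\xi\big)+Ab_k .$$

For $e\in a$, the selection rule gives $P_e\ge\gamma/\big(2N(\gamma+\hat G_k(a))\big)$. Using $\xi_e\le Z/\sqrt{P_e}$ and $\sqrt{xy}\le x/8+2y$,
$$|\hat\mu_{k+1}(a)-\mu_a|\le\tfrac18\hat G_k(a)+U_k,\qquad U_k=\frac\gamma8+\frac{4N\Gamma^{16}Z^2}{\gamma}+\Gamma^8\xi+Ab_k. \tag{9}$$
The preceding bounds give $\mathbb E[U_k]\le\Gamma^{18}\gamma_k+2^{1-k}A\,C_{\rm net}(2^{k+1})$.

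**Across epochs.** Define
$$\eta_k=\max_a\{|\hat\mu_k(a)-\mu_a|-G(a)/4\}\ge0 .$$
Comparing $a$ with the true and the estimated maximizers gives
$$\tfrac34G(a)-2\eta_k\le\hat G_k(a)\le\tfrac54G(a)+2\eta_k . \tag{10}$$
Equations (9) and (10) imply $\eta_{k+1}\le\eta_k/4+U_k$. Put $y_k=2^k\mathbb E[\eta_k]$ and $K=\lfloor\log_2T\rfloor$. Then $y_0\le A$, and for $k<K$,
$$y_{k+1}\le\tfrac12y_k+2\Gamma^{18}2^{k/2}+4A\,C_{\rm net}(2^{k+1}).$$
Summing gives
$$\sum_{k=0}^Ky_k\le2A+10\Gamma^{18}\sqrt T+8A\sum_{k=1}^KC_{\rm net}(2^k).$$

In each round of epoch $k$, the conditional mean of $\hat G_k(a(t))$ is at most $\gamma_k$. By (10),
$$\mathbb E[R(T)]\le\frac43\sum_{k=0}^K\big(2^{k/2}+2y_k\big)\le\Gamma^{19}\sqrt T+22A\sum_{k=1}^KC_{\rm net}(2^k).\qquad∎$$

## Appendix D: Proof of Lemma 5

**Derivatives of the likelihood.** The likelihood ratio is
$$\Lambda_D=\prod_{\ell=1}^L\exp\Big(\langle W_\ell x_{(\ell-1)},z_\ell\rangle-\tfrac12\|W_\ell x_{(\ell-1)}\|^2\Big).$$
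Take $W_\ell=t\,w\,w'^\top$ with $\|w\|=1$. The $k$-th derivative of the $\ell$-th factor at $t=0$ is $\langle w',x_{(\ell-1)}\rangle^k\,{\rm He}_k(\langle w,z_\ell\rangle)$. The $k$-th powers of linear forms span the homogeneous polynomials of degree $k$.

Consider any product
$$\prod_{\ell=1}^L\varphi_\ell(x_{(\ell-1)})\,h_\ell(z_\ell),\qquad \varphi_\ell\text{ homogeneous of degree }k_\ell,\quad h_\ell\in\mathcal H_{k_\ell}. \tag{11}$$
By the previous paragraph, it is obtained by applying to $\Lambda_D$, at zero, an operator of order exactly $k_\ell$ in each $W_\ell$. It remains to write $f$ as a sum of such products with $k_L=1$.

**Expanding from the roots.** Split $f_0$ into homogeneous parts in $x_{(0)}$. Their degrees satisfy $k_1\le r_0=2r_1$.

Suppose a branch of the expansion reaches layer $\ell\le L-2$ with $k_\ell\le2r_\ell$. By Lemma 4, $f_\ell$ is a sum of products $h_\ell\varphi$ with $h_\ell\in\mathcal H_{k_\ell}$ and $\deg\varphi\le r_\ell$. When $k_\ell=0$, use $h_\ell=1$ and $\varphi=f_\ell$. Split each $\varphi$ into homogeneous parts in $x_{(\ell)}$. Their degrees satisfy $k_{\ell+1}\le r_\ell=2r_{\ell+1}$, so the expansion continues.

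**The last two layers.** Every branch reaches layer $L-1$ with $k_{L-1}\in\{0,1,2\}$. In this layer, write $z_w=\langle w,z_{L-1}\rangle$ and $x_w=\langle w,x_{(L-1)}\rangle$. Then $x_v=z_v$, $x_{v'}=z_{v'}$ and $x_u=z_u+\sqrt d$. For the three values of $k_{L-1}$, use respectively
$$z_v=1\cdot x_v,\qquad z_v=\frac{z_v\,x_u-z_u\,x_v}{\sqrt d},\qquad z_v=(z_vz_{v'})\,x_{v'}-(z_{v'}^2-1)\,x_v .$$
Each term is an element of $\mathcal H_{k_{L-1}}$ times a linear form in $x_{(L-1)}$. Since $x_N\in\mathcal H_1$, every branch ends in a product (11) with $k_L=1$. This proves parts 1 and 2.

The only branch of total order one has $k_1=\dots=k_{L-1}=0$. It selects the constant term of every $f_\ell$, so it equals
$$\kappa\,x_v\,x_N=\kappa\langle v,\nabla_c\rangle\Lambda_D\big|_{D=0}.$$
This proves part 3. ∎
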